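# Rényi-Regularized 2-Wasserstein Distance between Gaussian Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport between Gaussians has a closed form when it is regularized by the Kullback–Leibler divergence, the Rényi divergence of order one. We extend this formula to every Rényi order $\alpha\in[1,\infty]$. We give explicit expressions for the optimal value and the optimal plan, together with an entropy bound for the interpolation. The errors are controlled by universal constants, vanish at $\alpha=1$, and tend to zero uniformly in $\alpha$ as an effective dimension grows. The correction to the entropic value consists of a logarithm, a Stirling remainder and a trace term coming from a second Gaussian Schrödinger problem. As a consequence, we obtain asymptotically exact solutions of quadratically regularized, Tsallis-regularized and capacity-constrained transport between high-dimensional Gaussians.

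## 1 Introduction

Regularized *optimal transport* (OT) adds to the transport cost a divergence between the plan and the product of its marginals. The usual choice is the Kullback–Leibler (KL) divergence [7]. For this choice, Mallasto, Gerolin and Minh [18, Thm. 2] computed the optimal plan, the optimal value and the interpolation between two Gaussians. Closed forms were also found by Janati et al. [14] and by del Barrio and Loubes [8], with precursors in [2, 6]. They have been extended to unbalanced measures [14], Hilbert spaces [19, 24], linear reference dynamics [1, 4] and non-product Gaussian references [12]. All these results keep the KL penalty, under which the optimal plan is Gaussian.

Other penalties are used because they give sparse plans. Examples are the quadratic penalty [17], Tsallis penalties [21] and capacity constraints [16]. For these, the reduction to Gaussian plans is lost. Tong and Kobayashi [23] recover a closed form by changing the marginals to $q$-normal laws and penalizing the Tsallis entropy relative to Lebesgue measure, for $1<q<1+2/(n+2)$ in dimension $n$. For general marginals, the limit of vanishing regularization in fixed dimension is studied in [9, 13], and with sharp constants for all power penalties in [5]. Rényi penalties of order below one were introduced by Bresch and Stein [3]. We know of no earlier formula for Gaussian marginals at an order above one and non-vanishing regularization.

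Here we treat the Rényi penalty of every order $\alpha\in[1,\infty]$. Let $K_0,K_1$ be the covariances, $\epsilon$ the regularization strength, and
$$\beta=\frac{\alpha}{\alpha-1},\qquad W=\frac12\operatorname{Tr}\Big(I-\big(I+\tfrac{16}{\epsilon^2}K_0K_1\big)^{-1/2}\Big).$$
Under a mild growth condition, Theorem 2 shows that
$$\frac{\mathrm{OT}^\epsilon_\alpha-\mathrm{OT}^\epsilon_1}{\epsilon}=\frac12\log\Big(1+\frac W\beta\Big)-\vartheta(\beta)+\Lambda+O\big((W+\beta)^{-1/14}\big).$$
Here $\vartheta$ is the remainder in Stirling's formula, $\Lambda\in[0,\frac12]$ is an explicit trace, and the implied constant is universal. The theorem also identifies the optimal plan in total variation, within an explicit one-parameter family. At $\alpha=1$ all corrections and errors are zero, and we recover [18, Thm. 2]. For $\alpha>1$ the formula is asymptotic rather than exact, and we have not optimized the exponent or the constant.

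We use a dual ansatz for the lower bound and complete a sub-coupling for the upper bound, as is done in [5]. The ansatz and the completion differ from those in [5], because our plans do not concentrate on a graph. The ansatz rests on a local limit theorem, proved with the Lindeberg method for polynomials [20]. The completion rests on an estimate in the spirit of forbidden intersection theorems [11]. A similar $\frac12\log n$ correction to mutual information is known in channel synthesis [22].

Section 2 fixes notation and recalls the entropic solution. Section 3 proves the main theorem. Section 4 applies it to power penalties and capacity constraints, and Section 5 gives examples. Two analytic estimates are proved in the appendices.

## 2 Background

**Rényi relaxation.** For $1<\alpha<\infty$, the *Rényi divergence* is
$$D_\alpha(\gamma\|P)=\frac1{\alpha-1}\log\int\Big(\frac{d\gamma}{dP}\Big)^\alpha dP.$$
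We set $D_1=D_{\rm KL}$ and $D_\infty=\log\operatorname{ess\,sup}(d\gamma/dP)$. All of these equal $+\infty$ unless $\gamma\ll P$. The divergence is nondecreasing in $\alpha$ and weakly lower semicontinuous [10]. Let $\mathrm{ADM}(\mu_0,\mu_1)$ be the set of couplings and $d$ the Euclidean distance. By compactness, the minimum
$$\mathrm{OT}^\epsilon_\alpha(\mu_0,\mu_1)=\min_{\gamma\in\mathrm{ADM}(\mu_0,\mu_1)}\big\{\mathbb E_\gamma[d^2]+\epsilon D_\alpha(\gamma\|\mu_0\otimes\mu_1)\big\}\tag{1}$$
is attained.

**Gaussian couplings.** Let $\nu=\mathcal N(0,I_n)$ and $P=\nu\otimes\nu$, and put
$$\psi(s)=\frac{\sqrt{1+4s^2}-1}2,\qquad \rho(s)=\frac{s}{1+\psi(s)},\qquad \Phi(s)=\psi(s)-\frac12\log(1+\psi(s)).$$
Then $s=\rho/(1-\rho^2)$, $\psi=s\rho$, $\psi(1+\psi)=s^2$, $\Phi'=\rho$, $|\psi'|\le1$ and $|\psi''|\le2$. For a symmetric matrix $S$, the function
$$k_S(x,y)=\det(I+\psi(S))^{1/2}\exp\Big(x^\top Sy-\tfrac12x^\top\psi(S)x-\tfrac12y^\top\psi(S)y\Big)\tag{2}$$
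is the $P$-density of the Gaussian coupling of $\nu$ with itself that has cross-covariance $\rho(S)$. One checks this by diagonalizing $S$.

**Normal coordinates.** Throughout, $\mu_i=\mathcal N(m_i,K_i)$ on $\mathbb R^n$ with $K_i$ positive definite. Take a singular value decomposition $K_0^{1/2}K_1^{1/2}=U_0\operatorname{diag}(\sigma_k)U_1^\top$, and write
$$X=m_0+K_0^{1/2}U_0x,\qquad Y=m_1+K_1^{1/2}U_1y.$$
This identifies $\mathrm{ADM}(\mu_0,\mu_1)$ with $\mathrm{ADM}(\nu,\nu)$, and $\mu_0\otimes\mu_1$ with $P$. Put
$$s_k=\frac{2\sigma_k}\epsilon,\qquad r_k=\rho(s_k)^2,\qquad \Psi=\sum_k\psi(s_k),\qquad \mathcal I=\frac12\sum_k\log(1+\psi(s_k)),$$
$$T=\sum_kT_k,\qquad T_k=s_kx_ky_k-\tfrac12\psi(s_k)(x_k^2+y_k^2).$$
Expanding the square shows that every coupling satisfies
$$\mathbb E_\gamma[d^2]=c_\epsilon-\epsilon\,\mathbb E_\gamma[T],\qquad c_\epsilon:=\|m_0-m_1\|^2+\operatorname{Tr}K_0+\operatorname{Tr}K_1-\epsilon\Psi.\tag{3}$$

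**The entropic solution.** For a plan $\gamma$ and $u\in[0,1]$, the *interpolant* $\mu_u^\gamma$ is the law of $(1-u)X+uY+\sqrt{\epsilon u(1-u)/2}\,Z$, where $Z\sim\nu$ is independent of $(X,Y)\sim\gamma$. In our coordinates, the result we extend reads as follows.

**Theorem 1** ([18, Thm. 2 and Cor. 1]). *For $\alpha=1$, the optimal plan is $\gamma^\epsilon=e^{\mathcal I+T}P$, and $\mathrm{OT}_1^\epsilon(\mu_0,\mu_1)=c_\epsilon+\epsilon\mathcal I$. The interpolant is $\mu_u^\epsilon=\mathcal N((1-u)m_0+um_1,K_u^\epsilon)$, where*
$$K^\epsilon_u=(1-u)^2K_0+u^2K_1+u(1-u)\Big[\big(\tfrac{\epsilon^2}{16}I+K_0K_1\big)^{1/2}+\big(\tfrac{\epsilon^2}{16}I+K_1K_0\big)^{1/2}\Big].$$

**Conventions.** An expectation $\mathbb E$ without subscript is taken under $\gamma^\epsilon$, or under the law of the auxiliary variables it contains. We write $(f\oplus f)(x,y)=f(x)+f(y)$. The letter $C$ denotes universal constants, and $H_0$ is a sufficiently large universal constant. We use that a polynomial $F$ of degree $m$ in Gaussian variables satisfies $\|F\|_p\le C_{m,p}\|F\|_2$ in every dimension [15, Thm. 5.10].

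## 3 Rényi-Regularized 2-Wasserstein Distance between Gaussians

We first define the quantities in the formula. Let $1<\alpha\le\infty$ and $\beta=\alpha/(\alpha-1)\in[1,\infty)$. Put
$$W=\sum_k\frac{r_k}{1+r_k},\qquad H=W+\beta,\qquad b_k=\frac{r_k}{(1+r_k)\sqrt{2H}}.$$
This $W$ is the one in the introduction. Define the matrices
$$S=\operatorname{diag}\Big(\frac{r_k}{1-r_k^2}\Big),\qquad S'=S-bb^\top,\qquad A=bb^\top+\psi(S)-\psi(S').$$
Write $\Gamma(\beta)=\sqrt{2\pi}\,\beta^{\beta-1/2}e^{-\beta+\vartheta(\beta)}$, so that $0<\vartheta(\beta)<1/(12\beta)$, and set
$$\Lambda=|b|^2+\operatorname{Tr}\Phi(S)-\operatorname{Tr}\Phi(S'),\qquad \Delta=\frac12\log\Big(1+\frac W\beta\Big)-\vartheta(\beta)+\Lambda,\qquad R=\mathcal I+\Delta.\tag{4}$$

Next we define the candidate plans. For $t\in\mathbb R$ we always write $\tau=t/\sqrt H$. Let $\xi_k(x)=(x_k^2-1)/\sqrt2$ and
$$Q_t(\xi)=\tfrac12(\xi^\top A\xi-\operatorname{Tr}A)-\tau\,b^\top\xi,\qquad \chi(q)=-\log(e^{-q}+H^{-1/12}),\qquad f_t(x)=\chi\big(Q_t(\xi(x))\big).$$
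Thus $f_t$ is a quartic polynomial, smoothly truncated from above at $\frac1{12}\log H$. Let $\phi(v)=(1+v/\beta)_+^\beta$ and $\phi'(v)=(1+v/\beta)_+^{\beta-1}$, where the latter means $\mathbf 1_{v>-1}$ if $\beta=1$. Set
$$v_t=T+f_t\oplus f_t-t,\qquad P_t=e^{R+t}P,\qquad \bar\gamma_t=\phi'(v_t)P_t.\tag{5}$$

For $\alpha=1$ we use the limits as $\beta\to\infty$, namely $H=\infty$, $\Delta=0$, $f_0=0$, $\phi'=\exp$ and $\bar\gamma_0=\gamma^\epsilon$. Our growth condition is
$$\Psi\le e^{\sqrt H}.\tag{G}$$
It is void for $\alpha=1$. If the $\sigma_k$ stay in a compact subset of $(0,\infty)$, and $\epsilon$ is bounded above and at least $\exp(-n^{1/3})$, then $W$ is of order $n$ and (G) holds for large $n$.

In all lemmas and propositions we assume $\alpha>1$.

**Lemma 1.** *We have $|b|\le\frac12$, $|Ae_k|\le b_k$, $|A_{kk}|\le3b_k^2$ and $0\le\Lambda\le\frac12$. In particular, $\|A\|_F\le\frac12$ and $R\ge W/2-1/12$.*

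*Proof.* Since $r_k/(1+r_k)\le\frac12$, we have $|b|^2\le W/(4H)$. The spectral measure of $S'$ at $e_k$ has mean $S_{kk}-b_k^2$, and its second moment about $S_{kk}$ is $b_k^2|b|^2$. The bounds on $\psi'$ and $\psi''$ therefore give
$$|(\psi(S')-\psi(S))e_k|\le b_k|b|,\qquad |e_k^\top(\psi(S')-\psi(S))e_k|\le b_k^2+b_k^2|b|^2,$$
and the bounds on $A$ follow. Next,
$$\operatorname{Tr}\Phi(S)-\operatorname{Tr}\Phi(S')=\int_0^1b^\top\rho(S-ubb^\top)b\,du\in[-|b|^2,|b|^2],$$
which bounds $\Lambda$. Finally, $\mathcal I=-\frac12\sum_k\log(1-r_k)\ge W/2$. ∎

From now on let $\delta=H^{-1/13}$. The next result says in particular that $\bar\gamma_0$ has nearly the right marginals. It is proved in Appendix A.

**Proposition 1.** *Let $H\ge H_0$.*

**a.** *If $|\tau|\le2$ and $z\in[0,1]$, then the marginals of $\phi(v_t)P_t$ and of $e^z\phi'(v_t-z)P_t$ have $\nu$-densities within $C\delta$ of the constant $e^{-\tau^2/2}$ in $L^2(\nu)$.*

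**b.** *If $|\tau|\le2$, then $|\mathbb E_\nu[f_t]|\le C\delta$ and $\|f_t\|_{L^{14}(\nu)}\le C$.*

**c.** *For every $t\in\mathbb R$, we have $\int\phi(T-t)\,dP_t\le e^{\Lambda-\tau^2/4}+C\delta$.*

To use this, we write (1) as a minimum over a family of convex problems. For $\alpha<\infty$ let $g(u)=(e^{(\alpha-1)u}-1)/(\alpha-1)$. For $\alpha=\infty$ let $g=0$ on $(-\infty,0]$ and $g=+\infty$ elsewhere. Define
$$\mathcal J_t(\gamma)=g\big(D_\alpha(\gamma\|P)-R-t\big)+t-\mathbb E_\gamma[T].$$
Since $g(u)\ge u$ and $g(0)=0$, equation (3) and Theorem 1 give
$$\mathbb E_\gamma[d^2]+\epsilon D_\alpha(\gamma\|P)=\mathrm{OT}^\epsilon_1(\mu_0,\mu_1)+\epsilon\Delta+\epsilon\min_t\mathcal J_t(\gamma).\tag{6}$$

For $h\ge0$, the convex conjugate of $\phi$ is $\phi^*(h)=(\beta-1)h^\alpha-\beta h$ if $\beta>1$. If $\beta=1$, it equals $-h$ on $[0,1]$ and $+\infty$ beyond. Let
$$B(h,v)=\phi(v)+\phi^*(h)-hv\ge0.$$
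If $\gamma=hP_t$ is a coupling, then $\int\phi^*(h)\,dP_t=g(D_\alpha(\gamma\|P)-R-t)-1$. Hence, for $f=f_t$ or $f=0$, and $v=T+f\oplus f-t$,
$$\mathcal J_t(\gamma)=\int B(h,v)\,dP_t+1-\int\phi(v)\,dP_t+2\mathbb E_\nu[f].\tag{7}$$

**Proposition 2.** *Let $H\ge H_0$, $t\in\mathbb R$ and $\gamma\in\mathrm{ADM}(\nu,\nu)$. Then $\mathcal J_t(\gamma)\ge-C\delta$. If $\mathcal J_t(\gamma)\le\iota$ for some $\iota\in[\delta,\frac14]$, then $t^2\le C\iota H$ and $\|\gamma-\bar\gamma_t\|_{\rm TV}\le C\sqrt\iota$.*

*Proof.* We may assume $\mathcal J_t(\gamma)<\infty$, so that $\gamma=hP_t$. If $|\tau|>2$, then (7) with $f=0$ and Proposition 1c give $\mathcal J_t(\gamma)\ge1-e^{-1/2}-C\delta\ge\frac13$. If $|\tau|\le2$, then (7) with $f=f_t$ and Proposition 1a,b give
$$\mathcal J_t(\gamma)=\int B(h,v_t)\,dP_t+\big(1-e^{-\tau^2/2}\big)+O(\delta).\tag{8}$$
This proves the lower bound.

If $\mathcal J_t(\gamma)\le\iota$, we are in the second case, so $\tau^2\le C\iota$ and $\int B(h,v_t)\,dP_t\le C\iota$. Put $z=\sqrt\iota$. Since $B$ is nonnegative and convex in $v$, we have $B(h,v)\ge z(\phi'(v-z)-h)_+$. Proposition 1a gives
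$$\int\big(\phi'(v_t)-\phi'(v_t-z)\big)\,dP_t\le z+C\delta.$$
Therefore $\int(\phi'(v_t)-h)_+\,dP_t\le z+C\delta+C\iota/z\le C\sqrt\iota$. The masses of $\bar\gamma_t$ and $\gamma$ differ by at most $C\iota$, so the total variation bound follows. ∎

For the upper bound we need an exact coupling. The mass missed by $\bar\gamma_0$ cannot simply be coupled independently, since that costs about $\Psi$ per unit mass. The next lemma, proved in Appendix B, provides room to couple any set that is not too small with itself at low cost.

**Lemma 2.** *Let $H\ge H_0$ and $\log H\le u\le4\sqrt H$. If $E\subset\mathbb R^n$ is a Borel set with $\nu(E)\ge e^{-u}$, then*
$$\int_{E\times E}\phi'(T+u\log^2H)\,dP_0\ge H.$$

**Proposition 3.** *If $H\ge H_0$ and (G) holds, then some $\gamma\in\mathrm{ADM}(\nu,\nu)$ satisfies $\mathcal J_0(\gamma)\le CH^{-1/14}$.*

*Proof.* We construct $\gamma=\gamma_1+\gamma_2+\gamma_3+\gamma_4$. Each piece is symmetric in $(x,y)$, so its two marginals agree.

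**Trimming.** Let $p$ be the $\nu$-density of the marginal of $\bar\gamma_0$, and put
$$\varpi(x,y)=(1-\delta)\min\{1,1/p(x)\}\min\{1,1/p(y)\},\qquad\gamma_1=\varpi\bar\gamma_0.$$
Then $1-\varpi\le\delta+|p(x)-1|+|p(y)-1|$. By Proposition 1a and the Cauchy–Schwarz inequality,
$$\int(1-\varpi)\big(\phi'(v_0)+\phi(v_0)\big)\,dP_0\le C\delta.\tag{9}$$
So $\gamma_1$ has mass at least $1-C\delta$. By construction, its marginal is at most $(1-\delta)\nu$.

**Filling.** Let $\nu'\le\nu$ be a measure, let $u$ be as in Lemma 2, and set $\Theta=\frac\delta3\phi'(T+u\log^2H)P_0$. Among the symmetric measures $\pi\le\Theta$ with marginal at most $\nu'$, choose one of maximal mass. It exists by weak compactness in $L^2(\Theta)$. Let $\nu''$ be $\nu'$ minus the marginal of $\pi$. We claim that $\nu''$ has mass at most $e^{-u}$.

Let $E=\{d\nu''/d\nu>0\}$. Let $E_j$ be the set where $d\nu''/d\nu>1/j$ and the marginal density of $\Theta$ is at most $j$. Adding $j^{-2}(\Theta-\pi)|_{E_j\times E_j}$ to $\pi$ preserves the constraints. By maximality, $\pi=\Theta$ on each $E_j\times E_j$, and hence on $E\times E$. Thus $\Theta(E\times E)\le1<\delta H/3$. Lemma 2 then gives $\nu(E)<e^{-u}$, which proves the claim.

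Let $\varsigma=e^{-4\sqrt H}\le\delta$. Apply the claim with $u=2\log H$ to $(1-\varsigma)\nu$ minus the marginal of $\gamma_1$. This gives $\gamma_2$, of mass at most $C\delta$. Apply it with $u=4\sqrt H$ to the remainder. This gives $\gamma_3$, of mass at most $H^{-2}$.

Let $\nu_4$ be $\nu$ minus the marginal of $\gamma_1+\gamma_2+\gamma_3$. Its mass lies in $[\varsigma,2\varsigma]$. With $\gamma_4=\nu_4\otimes\nu_4/\nu_4(\mathbb R^n)$, the sum $\gamma$ is a coupling, and $d\gamma_4/dP\le1/\varsigma$.

**Cost.** Write $\gamma_j=h_jP_0$, $L_2=2\log^3H$ and $L_3=4\sqrt H\log^2H$. Then
$$h_1\le(1-\delta)\phi'(v_0),\qquad h_2\le\tfrac\delta3\phi'(T+L_2),\qquad h_3\le\tfrac\delta3\phi'(T+L_3),\qquad h_4\le\tfrac\delta3\phi'(\beta).$$
The last bound holds because $e^R\phi'(\beta)=e^R2^{\beta-1}\ge e^{H/2-1}$ by Lemma 1.

Let $v^{(j)}$ be the maximum of the first $j$ of the functions $v_0,\ T+L_2,\ T+L_3,\ \beta$. Then $h_1+\dots+h_j\le\phi'(v^{(j)})$. Since $v^{(j)}$ is a subgradient of $\phi^*$ at $\phi'(v^{(j)})$, the slopes of $\phi^*$ on $[0,\phi'(v^{(j)})]$ are at most $v^{(j)}$. So adding $h_j$ increases $B(\cdot,v_0)$ by at most $h_j(v^{(j)}-v_0)$.

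Also, $B(\cdot,v_0)$ is convex, equals $\phi(v_0)$ at $0$ and vanishes at $\phi'(v_0)$. Hence $B(h_1,v_0)\le(1-\varpi)\phi(v_0)$. With $h=\sum_jh_j$, we get from (9)
$$\int B(h,v_0)\,dP_0\le C\delta+C\delta L_2+H^{-2}L_3+2\varsigma(L_3+\beta)+\int|T|\,d\gamma_4+\int|f_0\oplus f_0|\,d(\gamma-\gamma_1).$$

The marginal of $\gamma-\gamma_1$ is at most $\nu$ and has mass at most $C\delta$. By Hölder's inequality and Proposition 1b, the last integral is at most $C\delta^{13/14}=CH^{-1/14}$. Next,
$$\|T\|_{L^2(P)}^2=\Psi^2+\sum_k\big(s_k^2+\psi(s_k)^2\big)\le3(1+\Psi)^2,\qquad \|d\gamma_4/dP\|_{L^{4/3}(P)}\le2\sqrt\varsigma.$$
So (G) gives $\int|T|\,d\gamma_4\le2\sqrt\varsigma\,\|T\|_{L^4(P)}\le Ce^{-\sqrt H}$. Every term is therefore $O(H^{-1/14})$, and (8) with $t=0$ finishes the proof. ∎

These propositions combine into the extension of Theorem 1 to all orders.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\mu_i=\mathcal N(m_i,K_i)$, $i=0,1$, be non-degenerate Gaussians on $\mathbb R^n$. Let $\epsilon>0$ and $\alpha\in[1,\infty]$, assume (G), and let $\gamma$ be any minimizer of (1).*

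**a.** *There is a $t$ with $|t|\le CH^{13/28}$, equal to $0$ if $\alpha=1$, such that the measure in (5) satisfies*
$$\|\gamma-\bar\gamma_t\|_{\rm TV}\le CH^{-1/28}.$$

**b.** *With $M^\epsilon=I+(I+\frac{16}{\epsilon^2}K_0K_1)^{1/2}$,*
$$\begin{aligned}\mathrm{OT}^\epsilon_\alpha(\mu_0,\mu_1)={}&\|m_0-m_1\|^2+\operatorname{Tr}K_0+\operatorname{Tr}K_1-\frac\epsilon2\big(\operatorname{Tr}M^\epsilon-\log\det M^\epsilon+n\log2-2n\big)\\&+\epsilon\Big(\frac12\log\Big(1+\frac W\beta\Big)-\vartheta(\beta)+\Lambda+\mathcal R\Big),\qquad\text{where }|\mathcal R|\le CH^{-1/14}.\end{aligned}$$

**c.** *For all $u\in[0,1]$, the interpolant satisfies $D_{\rm KL}(\mu_u^\gamma\|\mu^\epsilon_u)\le\Delta+CH^{-1/14}$.*

*Proof.* The case $\alpha=1$ is Theorem 1, so let $\alpha>1$. We begin with the value.

**Part b.** The eigenvalues of $M^\epsilon$ are $2+2\psi(s_k)$, so the first line of the formula is $c_\epsilon+\epsilon\mathcal I=\mathrm{OT}_1^\epsilon$. By (6), $\mathcal R$ is the minimum of $\mathcal J_t$ over all couplings and all $t$. For $H\ge H_0$, Propositions 2 and 3 bound it from both sides.

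For $H<H_0$, monotonicity in $\alpha$ and the competitor $P$ give $0\le\mathrm{OT}^\epsilon_\alpha-\mathrm{OT}^\epsilon_1\le\epsilon\Psi$. Both $\Psi$ and $|\Delta|$ are then bounded by universal constants, and it suffices to enlarge $C$.

**Part a.** Let $H\ge H_0$ and $t=D_\alpha(\gamma\|P)-R$. Then $\mathcal J_t(\gamma)=\mathcal R$, and Proposition 2 applies with $\iota=CH^{-1/14}$, after enlarging $H_0$ so that $\iota\le\frac14$. For $H<H_0$ take $t=0$. The mass of $\bar\gamma_0$ is at most $CH^{2/3}$ by (13) below, so it again suffices to enlarge $C$.

**Part c.** Both interpolants are images of their plans under the same Markov kernel. By data processing and $D_1\le D_\alpha$,
$$D_{\rm KL}(\mu_u^\gamma\|\mu_u^\epsilon)\le D_{\rm KL}(\gamma\|\gamma^\epsilon)\le D_\alpha(\gamma\|P)-\mathcal I-\mathbb E_\gamma[T]=\Delta+\mathcal R.\qquad∎$$

The Sinkhorn divergence has an analogue at every order,
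$$\mathsf S^\epsilon_\alpha(\mu_0,\mu_1)=\mathrm{OT}^\epsilon_\alpha(\mu_0,\mu_1)-\tfrac12\mathrm{OT}^\epsilon_\alpha(\mu_0,\mu_0)-\tfrac12\mathrm{OT}^\epsilon_\alpha(\mu_1,\mu_1).$$
Three applications of Theorem 2b give its value, and the Stirling terms cancel.

**Corollary 1.** *Let $\alpha>1$, and let $H_{ij},\Lambda_{ij}$ belong to the pair $(\mu_i,\mu_j)$. If all three pairs satisfy (G), then*
$$\frac{\mathsf S^\epsilon_\alpha-\mathsf S^\epsilon_1}{\epsilon}=\frac14\log\frac{H_{01}^2}{H_{00}H_{11}}+\Lambda_{01}-\frac{\Lambda_{00}+\Lambda_{11}}2+O\Big(\max_{i,j}H_{ij}^{-1/14}\Big).$$

## 4 Power Penalties and Capacity Constraints

Up to normalization, $\mathcal J_0$ is the objective of Tsallis-regularized OT for $\alpha<\infty$, and of capacity-constrained OT for $\alpha=\infty$. For these problems the shift $t$ is zero, so the approximate plan is fully explicit.

**Theorem 3.** *Let $1<\alpha\le\infty$ and $\epsilon>0$. Assume (G) and $R\ge0$; the latter holds whenever $W\ge\frac16$.*

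**a.** *If $\alpha<\infty$ and $\lambda=\epsilon e^{-(\alpha-1)R}$, then*
$$\min_{\gamma\in\mathrm{ADM}(\mu_0,\mu_1)}\Big\{\mathbb E_\gamma[d^2]+\frac\lambda{\alpha-1}\Big(\int\Big(\frac{d\gamma}{dP}\Big)^\alpha dP-1\Big)\Big\}=c_\epsilon+\frac{\epsilon-\lambda}{\alpha-1}+O(\epsilon H^{-1/14}).$$

**b.** *If $\alpha=\infty$, then*
$$\min\big\{\mathbb E_\gamma[d^2]:\gamma\in\mathrm{ADM}(\mu_0,\mu_1),\ \gamma\le e^R\mu_0\otimes\mu_1\big\}=c_\epsilon+O(\epsilon H^{-1/14}).$$

*In both cases every minimizer satisfies $\|\gamma-\bar\gamma_0\|_{\rm TV}\le CH^{-1/28}$. All constants are universal.*

*Proof.* By (3), the objective in part a is $c_\epsilon+(\epsilon-\lambda)/(\alpha-1)+\epsilon\mathcal J_0(\gamma)$. The objective in part b, set to $+\infty$ when the constraint fails, is $c_\epsilon+\epsilon\mathcal J_0(\gamma)$. For $H\ge H_0$, all claims follow from Propositions 2 and 3 with $t=0$.

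For $H<H_0$, we have $\mathcal J_0(\gamma)\ge D_{\rm KL}(\gamma\|\gamma^\epsilon)-\Delta\ge-\Delta$ and $\mathcal J_0(P)=g(-R)+\Psi\le\Psi$. We conclude as in Theorem 2. ∎

Every $\lambda>0$ has the form required in part a. Indeed, $\epsilon e^{-(\alpha-1)R}$ is continuous in $\epsilon$, with limits $0$ and $\infty$ at the two ends. Likewise, every capacity greater than $1$ equals $e^R$ for some $\epsilon$.

For example, fix $\alpha<\infty$, keep the $\sigma_k$ in a compact subset of $(0,\infty)$, and let $n\to\infty$ with $e^{-n}\le\lambda\le1$. The lower bound on $\lambda$ keeps $\epsilon$ away from $0$, so $\Psi=O(W)$. The upper bound forces $W\to\infty$, since bounded $W$ would give bounded $R$ and $\epsilon\to\infty$. Thus Theorem 3 applies with $H\to\infty$. With $\alpha=2$, this covers quadratically regularized OT at both fixed and exponentially small regularization.

## 5 Illustrations

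**The isotropic case.** Suppose all $s_k$ equal a fixed $s$, and write $r=\rho(s)^2$ and $\psi=\psi(s)$. Fix $\alpha>1$ and let $n\to\infty$. Then $|b|^2\to r/(2+2r)$. The matrix $S'$ differs from $S$ in one eigenvalue, which tends to $\psi/2$. Hence
$$\frac{\mathrm{OT}^\epsilon_\alpha-\mathrm{OT}^\epsilon_1}\epsilon=\frac12\log\frac{nr(1-r)}\beta-\vartheta(\beta)+\frac\psi2-\Phi\Big(\frac\psi2\Big)+o(1).$$
For $K_0=K_1=I$ and $\epsilon=\sqrt2$, the constant following $\frac12\log n$ is approximately $-0.694$ at $\alpha=2$ and $-0.387$ at $\alpha=\infty$.

**The entropic plan is far from optimal.** By (10) below,
$$D_\alpha(\gamma^\epsilon\|P)-\mathcal I=-\frac1{2(\alpha-1)}\sum_k\log\big(1-(\alpha-1)^2r_k\big)\ge\frac{(\alpha-1)W}2,$$
and this is infinite once some $(\alpha-1)^2r_k\ge1$. For fixed $\alpha>1$, using $\gamma^\epsilon$ in (1) thus gives an excess at least linear in $W$. The true excess is logarithmic.

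**Orders below one are different.** Let $K_0=K_1=I$ and $0<\alpha<1$. Mix the diagonal coupling with $P$, giving $P$ the weight $1/n$. This plan has cost $2$ and divergence $\frac\alpha{1-\alpha}\log n$. Since $\mathrm{OT}^\epsilon_1$ grows linearly in $n$, the entropic formula fails at leading order. The range $\alpha\ge1$ therefore cannot be enlarged.

**A growth condition is needed.** Let $n=1$, $\mu_0=\mu_1=\nu$ and $\alpha=\infty$, so that $H\le\frac32$. Suppose $\gamma\le\kappa P$ with $\kappa\ge4$, and choose $a$ with $\nu(x>a)=1/(2\kappa)$. Then $1\le a^2\le2\log\kappa$. Given $x$, the event $y\le a$ has probability at least $\frac12$. Also $\nu(x>a+1/a)\ge1/(C\kappa)$. Hence $\mathbb E_\gamma[d^2]\ge1/(C\kappa\log\kappa)$.

Taking $\kappa=\epsilon^{-3/4}$ shows that $\mathrm{OT}^\epsilon_\infty\ge\frac34\epsilon\log(1/\epsilon)$ for small $\epsilon$. On the other hand, $\mathrm{OT}^\epsilon_1=\frac12\epsilon\log(1/\epsilon)+O(\epsilon)$. So Theorem 2b is false if (G) is simply dropped.

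## Appendix A: Proof of Proposition 1

Put $V=\sum_kr_k$, so that $W\le V\le2W$. Under $\gamma^\epsilon$ the pairs $(x_k,y_k)$ are independent, with correlation $\sqrt{r_k}$. Let $N_k,N_k'$ be the standardizations of $x_k+y_k$ and $x_k-y_k$. They are independent standard normal variables, and
$$T_k=\tfrac12\sqrt{r_k}\,(N_k^2-N_k'^2),\qquad \mathbb E[e^{\lambda T}]=\prod_k(1-\lambda^2r_k)^{-1/2}\quad\text{if }\lambda^2\max_kr_k<1.\tag{10}$$

**Lemma 3.** *For $\theta\in\mathbb R$ and complex-valued $F\in L^2(\nu)$,*
$$\big\|\mathbb E[F(y)e^{i\theta T}\mid x]\big\|_{L^2(\nu)}\le(1+\theta^2)^{-W/4}\|F\|_{L^2(\nu)}.$$

*Proof.* The operator is a tensor product, so it suffices to prove the bound $(1+\theta^2)^{-r/4}$ for $n=1$. Put $c=\psi(s)+\frac12$, so that $c^2-s^2=\frac14$. Pass unitarily to $L^2(dx)$ and discard unimodular factors that depend on only one variable. The kernel becomes
$$K(x,y)=(2\pi(1-r))^{-1/2}\exp\big(-\tfrac c2(x^2+y^2)+(1+i\theta)sxy\big).$$
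With $a_1=1/(4c)$ and $a_2=(c^2+\theta^2s^2)/c$, Gaussian integration gives
$$|KK^*(x,x')|=\frac{\sqrt{\pi/c}}{2\pi(1-r)}\exp\Big(-\frac{a_1(x+x')^2+a_2(x-x')^2}4\Big).$$
The exponential factor, viewed as a kernel, has the positive eigenfunction $\exp(-\sqrt{a_1a_2}\,x^2/2)$ with eigenvalue $2\sqrt\pi/(\sqrt{a_1}+\sqrt{a_2})$. Schur's test yields
$$\|K\|^{-2}\ge(1-r)\Big(\tfrac12+\sqrt{c^2+\theta^2s^2}\Big)=\tfrac12\Big(1-r+\sqrt{(1+r)^2+4\theta^2r}\Big).$$
The right side is concave in $r\in[0,1]$. It is therefore at least $1-r+r\sqrt{1+\theta^2}\ge(1+\theta^2)^{r/2}$. ∎

**A Gaussian model.** Let $y'$ be a conditionally independent copy of $y$ given $x$. Write $\xi=\xi(x)$, $\eta=\xi(y)$, $\eta'=\xi(y')$ and $T'=T(x,y')$. The vectors
$$Z_k=(\xi_k,\ \eta_k,\ \eta_k',\ T_k/\sqrt{r_k},\ T_k'/\sqrt{r_k})$$
are independent and centered. By (10), their coordinates have variance one and universally bounded moments of each order. Let $\hat Z_k$ be independent centered Gaussian vectors with the same covariances. We mark the corresponding variables with hats.

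Direct computation gives $\mathbb E[\eta_k\mid x]=r_k\xi_k$ and $\mathbb E[T_k\mid x]=r_k\xi_k/\sqrt2$. The residuals $\eta_k-r_k\xi_k$ and $T_k-r_k\xi_k/\sqrt2$ are thus uncorrelated with $\xi$ and with their primed versions. Hence $(\hat\eta,\hat T)$ and $(\hat\eta',\hat T')$ are conditionally i.i.d. given $\hat\xi$.

By symmetry, $\operatorname{Cov}(T_k,\eta_k)=r_k/\sqrt2$ as well. So $T_k-\sqrt H\,b_k(\xi_k+\eta_k)$ is uncorrelated with $\xi_k$ and $\eta_k$, and has variance $r_k/(1+r_k)$. Since $\rho(S)=\operatorname{diag}(r_k)$, we conclude that
$$(\hat\xi,\hat\eta)\sim k_SP,\qquad \hat T=\sqrt H\,b^\top(\hat\xi+\hat\eta)+\sqrt W\zeta,\tag{11}$$
where $\zeta$ is standard normal and independent of $(\hat\xi,\hat\eta)$.

Expanding the square and using (2) and (4), we obtain for all $\xi,\eta\in\mathbb R^n$
$$\exp\Big(\Lambda+Q_t(\xi)+Q_t(\eta)-\tfrac12\big(b^\top(\xi+\eta)-\tau\big)^2\Big)\,k_S(\xi,\eta)=e^{-\tau^2/2}\,k_{S'}(\xi,\eta).\tag{12}$$
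Since $k_{S'}P$ is a coupling, $Q_t$ solves a Gaussian Schrödinger system in the variables $\xi,\eta$. This is the origin of $A$ and $\Lambda$.

**Lemma 4.** *Let $|\tau|\le2$ and $\mathbf Y=(Q_t(\xi),Q_t(\eta),Q_t(\eta'),T/\sqrt H,T'/\sqrt H)$. If the derivatives of $F\in C^3(\mathbb R^5)$ of orders one to three are bounded by $D$, then*
$$|\mathbb E[F(\mathbf Y)]-\mathbb E[F(\hat{\mathbf Y})]|\le CDH^{-1/2}.$$

*Proof.* Replace $Z_k$ by $\hat Z_k$ one index at a time. Put $a_k=\sqrt{r_k/H}\ge b_k$. The part of $Q_t(\xi)$ that depends on $\xi_k$ is
$$\xi_k\Big(\sum_{j\ne k}A_{kj}\xi_j-\tau b_k\Big)+\tfrac12A_{kk}\xi_k^2.$$
At step $k$, the argument of $F$ therefore has the form $\mathbf Y^0+\mathbf L+\mathbf N$. Here $\mathbf L$ is linear in $Z_k$, the vector $\mathbf N$ collects the terms containing $A_{kk}$, and $\mathbf Y^0$ and the coefficients of $\mathbf L$ are independent of $Z_k$.

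By Lemma 1 and the fourth moment bound for sums of independent centered variables, these coefficients have $L^4$ norm at most $Ca_k$. So $\|\mathbf L\|_3\le Ca_k$ and $\|\mathbf N\|_3\le Ca_k^2$. Taylor's formula gives
$$\mathbb E[F(\mathbf Y^0+\mathbf L+\mathbf N)]=\mathbb E\big[F(\mathbf Y^0)+\nabla F(\mathbf Y^0)^\top(\mathbf L+\mathbf N)+\tfrac12\mathbf L^\top\nabla^2F(\mathbf Y^0)\mathbf L\big]+O(Da_k^3).$$
The expectation on the right depends on $Z_k$ only through its mean and covariance. Finally, $\sum_ka_k^3\le VH^{-3/2}\le2H^{-1/2}$. ∎

*Proof of Proposition 1.* **Part a.** Let $w_\kappa(u)=\mathbf 1_{u>0}\,u^{\kappa-1}e^{-u}/\Gamma(\kappa)$ be the Gamma density, which is at most $1$ for $\kappa\ge1$. For any $f$ and $v=T+f\oplus f-t$, we have $P_t=e^{\Delta+f\oplus f-v}\gamma^\epsilon$. The definition of $\Delta$ then gives, for every value of $H$,
$$\begin{aligned}e^z\phi'(v-z)P_t&=\sqrt{2\pi H}\,e^{\Lambda+f\oplus f}\,w_\beta(v+\beta-z)\,\gamma^\epsilon,\\ \phi(v)P_t&=\sqrt{2\pi H}\,e^{\Lambda+f\oplus f}\,w_{\beta+1}(v+\beta)\,\gamma^\epsilon.\end{aligned}\tag{13}$$
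Take $f=f_t$, so that $e^{f\oplus f}\le H^{1/6}$. For $\kappa\in\{\beta,\beta+1\}$ we must estimate
$$p(x)=\sqrt{2\pi H}\,e^\Lambda\,\mathbb E\big[e^{f\oplus f}w_\kappa(v_t+\beta-z)\mid x\big].$$

Put $\omega(\theta)=e^{i\theta(z-\beta)}(1-i\theta)^{-\kappa}$. Fourier inversion gives
$$p(x)=\sqrt{\frac H{2\pi}}\,e^\Lambda\int\omega(\theta)\,\mathbb E\big[e^{(1-i\theta)f\oplus f}e^{-i\theta(T-t)}\mid x\big]\,d\theta.\tag{14}$$
By Lemma 3, the integrand has $L^2(\nu)$ norm at most $H^{1/6}(1+\theta^2)^{-H/4}$. Formula (14) is immediate for $\kappa>1$. For $\kappa=1$ it follows by letting $\kappa\downarrow1$ and using this bound.

The range $|\theta|>\theta_0:=H^{-1/2}\log H$ contributes $O(H^{-1})$ to (14) in $L^2(\nu)$. For $|\theta|\le\theta_0$,
$$|\omega(\theta)-e^{-\beta\theta^2/2}|\le C(|\theta|+\beta|\theta|^3),\qquad |e^{(1-i\theta)f\oplus f}-e^{f\oplus f}|\le|\theta|H^{1/6}\log H.$$
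Rescaling $\theta$, we obtain $\|p-\mathbb E[G\mid x]\|_2\le CH^{-1/3}\log^4H\le C\delta$, where
$$G=e^{\Lambda+f\oplus f}J\Big(\frac T{\sqrt H}-\tau\Big),\qquad J(u)=\frac1{\sqrt{2\pi}}\int_{-\log H}^{\log H}e^{-i\theta u-\beta\theta^2/(2H)}\,d\theta.$$
The function $J$ is real, and $|J^{(j)}|\le(\log H)^{j+1}$.

Let $G'$ be $G$ with $y'$ in place of $y$. Then
$$\big\|\mathbb E[G\mid x]-e^{-\tau^2/2}\big\|_2^2=\mathbb E\big[(G-e^{-\tau^2/2})(G'-e^{-\tau^2/2})\big],$$
and the same identity holds in the Gaussian model, conditionally on $\hat\xi$. The derivatives of $\chi$ of orders one to three are bounded by $1$. So the integrand on the right is a function of $\mathbf Y$ whose derivatives up to order three are at most $CH^{1/3}\log^8H$. By Lemma 4, passing to the Gaussian model changes its expectation by at most $CH^{-1/6}\log^8H\le C\delta^2$.

It remains to treat the Gaussian model. Put $\ell(q)=q-\chi(q)=\log(1+H^{-1/12}e^q)$. Integrating out $\zeta$ in (11) and applying (12), we find
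$$\mathbb E[\hat G\mid\hat\xi]=e^{-\tau^2/2}\int e^{-\ell(Q_t(\hat\xi))-\ell(Q_t(\eta))}\,k_{S'}(\hat\xi,\eta)\,d\nu(\eta)+O(H^{-1}).$$
Both marginals of $k_{S'}P$ equal $\nu$, so
$$\big\|\mathbb E[\hat G\mid\hat\xi]-e^{-\tau^2/2}\big\|_2\le2\big\|\min\{1,\ell(Q_t(\hat\xi))\}\big\|_2+CH^{-1}.$$
Now $\min\{1,\ell(q)\}^2\le\ell(q)^{24/13}\le\delta^2e^{24q/13}$. The Gaussian integral $\mathbb E[e^{24Q_t(\hat\xi)/13}]$ is bounded by a universal constant, because $\|\frac{24}{13}A\|_F\le\frac{12}{13}$ and $|\tau b|\le1$. This proves part a.

**Part b.** Since $\mathbb E[Q_t(\xi)]=0$, Lemma 4 gives
$$|\mathbb E_\nu[f_t]|=\mathbb E[\ell(Q_t(\xi))]\le H^{-1/12}\,\mathbb E[e^{Q_t(\hat\xi)}]+CH^{-1/2}\le C\delta.$$
Also $|f_t|\le|Q_t(\xi)|+\log2$. By Lemma 1, $Q_t(\xi(x))$ is a polynomial of degree four with bounded $L^2(\nu)$ norm. Its $L^{14}(\nu)$ norm is therefore bounded too.

**Part c.** Repeat the Fourier argument with $f=0$, and apply Lemma 4 to a function of $T/\sqrt H$ alone. The errors are uniform in $t\in\mathbb R$. Since $\hat T\sim\mathcal N(0,V)$,
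$$\int\phi(T-t)\,dP_t=e^\Lambda\,\mathbb E\Big[J\Big(\frac{\hat T}{\sqrt H}-\tau\Big)\Big]+O(\delta)=e^\Lambda\sqrt{\frac H{V+\beta}}\,\exp\Big(-\frac{t^2}{2(V+\beta)}\Big)+O(\delta).$$
The claim follows from $H\le V+\beta\le2H$. ∎

## Appendix B: Proof of Lemma 2

Define
$$F(z)=\sqrt{2\pi H}\,\mathbb E\big[\mathbf 1_E(x)\mathbf 1_E(y)\,w_\beta(T+\beta-z\sqrt H)\big]\ge0.$$
By (13) with $f=0$ and $t=-L$,
$$N(L):=\int_{E\times E}\phi'(T+L)\,dP_0=e^{\Lambda+L}F(-L/\sqrt H).\tag{15}$$
The function $N$ is nondecreasing. We show that $F$ is smooth and not small at one point, and then transfer this lower bound by polynomial interpolation.

**Smoothness.** As in (14), Lemma 3 gives $F(z)=(2\pi)^{-1/2}\int e^{i\theta z}m(\theta)\,d\theta$ with $|m(\theta)|\le(1+\theta^2/H)^{-H/4}$. For $1\le j\le H/4$, the quantity $(1+\theta^2/H)^{H/8}$ is at least $(1+\theta^2/(4j))^{j/2}$. It is also at least $1+\theta^2/8$. Hence
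$$\sup|F^{(j)}|\le\frac{(4j)^{j/2}}{\sqrt{2\pi}}\int\frac{d\theta}{1+\theta^2/8}\le4(4j)^{j/2}.\tag{16}$$

**A point where $F$ is not small.** The correlations $\sqrt{r_k}$ are nonnegative, so $x$ and $y$ are conditionally i.i.d. given a third Gaussian vector. Jensen's inequality gives $\gamma^\epsilon(E\times E)\ge\nu(E)^2\ge e^{-2u}$.

Let $\mathsf G$ be an independent variable with density $w_\beta$, and put $\Xi=(T+\beta-\mathsf G)/\sqrt H$. Then $F/\sqrt{2\pi}$ is the density of the law of $\Xi$ restricted to the event $\{(x,y)\in E\times E\}$. By (10), for $|\lambda|\le\frac12$,
$$\mathbb E[e^{\lambda\sqrt H\,\Xi}]\le e^{\lambda^2(V+\beta)}\le e^{2H\lambda^2}.$$
Chernoff's bound with $\lambda=\pm\frac54\sqrt{u/H}$ gives $\mathbb P(|\Xi|>5\sqrt u)\le2e^{-25u/8}\le\frac12e^{-2u}$. So there is a point $z_*$ with
$$|z_*|\le5\sqrt u,\qquad F(z_*)\ge\frac{e^{-2u}}{10\sqrt u}\ge2e^{-3u}.$$

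**Interpolation.** Let $L=u\log^2H$ and $j=\lceil10^4u\rceil$. Take the nodes $z_l=-(L-l)/\sqrt H$ for $0\le l<j$. Since $H\ge H_0$ and $u\le4\sqrt H$, we have $j\le\min\{L,H/4\}$ and $|z_l|\le\sqrt u$.

By (16), the error at $z_*$ of Lagrange interpolation of $F$ at these nodes is at most
$$\frac{4(4j)^{j/2}(6\sqrt u)^j}{j!}\le4\big(12e\sqrt{u/j}\big)^j\le4e^{-j}\le e^{-3u}.$$
Each Lagrange basis polynomial has modulus at most $(6\sqrt{uH})^{j-1}\le H^{j-1}$ at $z_*$. Therefore $F(z_l)\ge e^{-3u}H^{-j}$ for some $l$. By (15) and $\Lambda\ge0$,
$$N(L)\ge N(L-l)\ge\exp\big(u\log^2H-j-3u-j\log H\big)\ge H.\qquad∎$$
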